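\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Sharp Exponent of Model Selection Consistency\\ for Ultra-high Dimensional Data with Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strong a sparse signal must be to be identified from a fixed, well-conditioned design when the errors are i.i.d.\ with only $\nu\ge2$ finite moments. The exponent in the answer depends on the largest canonical correlation $\delta$ between two small disjoint groups of predictors. For a fixed number of relevant variables, the minimax threshold is $n^{1/\nu-1/2}+(\log p/n)^{1/2-\delta/\nu}$ up to a factor $n^{o(1)}$, and a mild leverage condition removes the first term. Finite variance then allows polynomially small signals in exponential dimension, although no method attains the Gaussian rate. The lasso and its Huber and absolute-loss versions cannot exceed the exponent $1/2-1/\nu$. We also find the minimax selection threshold and estimation rate for growing sparsity.

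\medskip
\noindent\textbf{Keywords} Model selection, Heavy-tailed noise, Minimax rate, Lasso

\noindent\textbf{MR Subject Classification} 62J05, 62J07, 62C20
\end{abstract}

\section{Introduction}

The lasso of Tibshirani \cite{Tib} is the standard tool for finding a few relevant variables among very many. In the linear model
\[
y=X\beta+\e,
\]
with $n$ observations and $p$ predictors, it minimizes $\frac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1$. Let $S$ be the support of $\beta$, and suppose $|S|\le q$. A selector $\widehat S$ is consistent if
\[
\PP(\widehat S=S)\to1\quad\text{as } n\to\infty .
\]
Throughout, $R=\log p/n$.

For Gaussian errors the theory is well developed. The lasso is consistent under the irrepresentable condition \cite{MB,Wai,ZY}, and concave penalties need only conditions on sparse eigenvalues \cite{Zha}. Coefficients of order $\sqrt R$ can be selected, and the minimax estimation error is essentially $\sqrt{qR}$ \cite{RWY}. Bounded correlations between the predictors change only the constants.

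For heavy-tailed errors, nearly the same rates are known when the design is bounded, suitably random, or well spread \cite{dOr,HW,Lou,SZF}. Some restriction is needed. Chen and d'Orsi \cite{CdO} showed this for noise without moment bounds. Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT} proved that for $X=\sqrt n\,I$ and tails of order $\nu$ the minimax error is $(q/n)^{1/2-1/\nu}$. They left open the rates for designs that are neither of this form nor well spread.

Yang and Yang \cite{YY}, motivated by stock data, asked what can be achieved when $q$ is fixed, the signs of $\beta$ are unknown, and the errors are merely i.i.d.\ with finite variance. Among their conditions is a bound $\delta<1$ on the canonical correlation between relevant and irrelevant predictors. For $\log p\asymp n^{c_2}$ and coefficients of size $n^{(c_3-1)/2}$ they state consistency when $c_3>c_2$, but they add a Bernstein moment condition to do so. The finite-moment result of Zhao and Yu \cite{ZY} avoids such a condition, but allows only polynomial $p$.

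In this paper we solve the problem for a sparse version of the canonical correlation condition. With finite variance and a mild leverage bound, the boundary between possible and impossible selection is
\[
c_3=c_2+\delta(1-c_2).
\]
Without a leverage bound, for general $q$ and $\nu\ge2$ moments, the minimax selection threshold and the minimax $\ell_2$ error are, up to factors $n^{o(1)}$,
\begin{align}
\mathcal B_n&=R^{1/2}+n^{1/\nu-1/2}+q^{-1/2}R^{1/2-\delta/\nu},\label{eq:B}\\
\mathcal E_n&=(qR)^{1/2}+(q/n)^{1/2-1/\nu}+R^{1/2-\delta/\nu}.\label{eq:E}
\end{align}
The first two terms are the rates recalled above. The third term is new, as is the fact that there are no others. For example, let $q$ be fixed, $\log p=\sqrt n$, $\nu=4$ and $\delta=1/2$. Both known rates equal $n^{-1/4}$ and the lasso needs $n^{-1/8}$, while the true threshold is $n^{-3/16}$.

The exponent has a simple explanation. Let a signal consist of $t$ pulses of height $h$. There are about $(n/t)^{\delta t}$ such signals with pairwise correlations at most $\delta$, and the noise imitates a given one with probability about $h^{-\nu t}$. The two balance at $h=(n/t)^{\delta/\nu}$. The main work is to prove that no design allows anything worse, although the signals are now arbitrary combinations of $q$ columns.

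Our procedure compares candidates in pairs, following Birg\'e \cite{Bir} and Lugosi and Mendelson \cite{LM}. Its analysis borrows the Johnson bound and puncturing from coding theory \cite{MS}, and the encoding method of Kleitman and Winston \cite{KW}. The lower bound uses Gilbert's greedy codes \cite{MS} and splits the rows into two blocks as in \cite{CdO}.

Section 2 gives the conditions and the key comparison theorem. Section 3 derives the results on model selection. Section 4 constructs the examples behind the lower bounds, and Section 5 proves the comparison theorem.

\section{Setting, Notation and Conditions}

The $n\times p$ matrix $X$ is deterministic. The errors are i.i.d.\ with
\[
\E\e_1=0,\qquad \E|\e_1|^\nu\le1,\qquad \nu\ge2 ;
\]
any other known moment bound reduces to this by scaling. We assume that $p\ge n$ and $q\log p\le n^{1-c_0}$ for some $c_0>0$. Put
\[
Z=X/\sqrt n,\qquad b=\sqrt n\,\beta,\qquad k=\log p,\qquad \ell=\log n,
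\]
so that $y=Zb+\e$. We write $\|\cdot\|$ for the Euclidean or operator norm. The vector $u_H$ agrees with $u$ on $H$ and vanishes elsewhere, $\one_H$ is the indicator of $H$, and $Z_{HA}$ is the submatrix with rows $H$ and columns $A$. We use two conditions, with constants $K\ge1$ and $\delta\in(0,1)$.

\begin{enumerate}
\item[(C1)] $K^{-1}\|u\|\le\|Zu\|\le K\|u\|$ for every $2q$-sparse $u$.
\item[(C2)] $|\langle Zu,Zv\rangle|\le\delta\|Zu\|\|Zv\|$ for all $q$-sparse $u,v$ with disjoint supports.
\end{enumerate}
In Section 3.2 we add a leverage condition.
\begin{enumerate}
\item[(C3)] $q$ is fixed, and $\max_{i,l}|X_{il}|\le n^{1/2-c_1}$ for some $c_1>0$.
\end{enumerate}

(C1) is the usual sparse eigenvalue condition, and (C2) is a normalized form of restricted orthogonality \cite{CT}. The condition in \cite{YY} compares the relevant columns with the span of \emph{all} the others. It forces each relevant column to lie outside the span of the other $p-1$ columns, which at most $n$ columns can do. The sparse version keeps the problem ultra-high dimensional. (C3) is only slightly stronger than the bound $|X_{il}|\le K\sqrt n$ implied by (C1).

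Fix $0<a\le(1-\delta)/10$ and put $N=n^a$. All statements are for large $n$. The positive constants $C,c$ and all $o(\cdot)$ terms depend only on the fixed parameters, so the bounds are uniform in $X$, $\beta$ and the law of the noise.

We first discard candidates whose residuals do not look like noise. Let $\psi_M$ clip each coordinate to $[-M,M]$, and let $\Pi$ subtract from a vector the mean of its coordinates. For a set $A$ of columns let
\[
F_A=\{i:\|Z_{iA}\|>N^{-3}\},\qquad\text{so that } |F_A|\le K^2N^6|A|.
\]
A $q$-sparse vector $u$ with support $A$ and residual $r=y-Zu$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] $|\sum_ir_i|\le\ell\sqrt n$, and $\|r_H\|\le(\ell n)^{1/\nu}|H|^{1/2-1/\nu}$ for every nonempty set $H$ of rows.
\item[(A2)] For every $M\in\{1,2,4,\dots\}$ with $M\le n$,
\[
\|(Z'\Pi\psi_M(r))_A\|\le\ell\sqrt q,\qquad
\|Z'\Pi\psi_M(r)\|_\infty\le\ell^3\big(\sqrt k+M+M\sqrt{k/q}\big).
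\]
\item[(A3)] $\sum_i\|Z_{iA}\|^2r_i^2\le\ell q$, and $\|Z_{HA}\|\le\ell N^{-3}$ for $H=\{i\notin F_A:|r_i|>N^3\}$.
\end{enumerate}

Two distinct candidates are compared by a vote among the rows on which their fits differ most. Let $d$ be their difference and $\Delta=Zd$. Let $V_m$ consist of the $m$ rows with the largest $|\Delta_i|$, with ties broken by index. Take the smallest $m\ge1$ for which some $\tau\in[\|\Delta\|/N,\|\Delta\|]$ satisfies
\begin{enumerate}
\item[(V1)] $\|\Delta_{V_m^c}\|\le\tau$, and $|\Delta_i|\ge\sqrt a\,\tau/(2\sqrt m)$ for all $i\in V_m$;
\item[(V2)] at most $q/\sqrt\ell$ indices $l$ have $\tau/\ell\le\sqrt q\,|d_l|\le\tau\ell$.
\end{enumerate}
Lemma \ref{lem:vote} shows that such an $m$ exists. One candidate \emph{beats} the other if its absolute residual is strictly smaller on more than half of $V_m$. Since $d$ and $-d$ give the same $V_m$, two candidates cannot beat each other.

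\begin{thm}\label{thm:key}
Assume (C1) and (C2), and put
\[
G(s)=\sqrt q+\sqrt{sk}+\sqrt s\,(n/s)^{1/\nu}+\sqrt{sk/q}\,(n/k)^{\delta/\nu}.
\]
With probability tending to one, the true vector $b$ is admissible and beats every admissible $\tilde b$ such that
\[
\|Z(\tilde b-b)\|\ge N^{12}G(s),\qquad s=\max\{1,|S\triangle\tilde S|\},
\]
where $\tilde S$ is the support of $\tilde b$. If (C3) also holds and $6a\le c_1$, the term $\sqrt s(n/s)^{1/\nu}$ may be deleted from $G$.
\end{thm}

\begin{rmk}
The theorem holds for all competitors simultaneously. It uses no irrepresentable condition, no information on signs, and no symmetry of the noise.
\end{rmk}

\begin{rmk}
A majority vote alone would let a false candidate win when the noise imitates half of its pulses. Condition (A3) forces a candidate to fit nearly all the rows on which its own columns carry weight. This is what leads to the exact coefficient of $\delta$.
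\end{rmk}

\section{Model Selection Consistency}

We begin with general sparsity and dimension. We then specialize to a fixed number of relevant variables and compare the optimal threshold with that of the lasso.

\subsection{General setting $q\log p\le n^{1-c_0}$}

\begin{thm}\label{thm:upper}
Assume (C1) and (C2), and let $\eta>0$.
\begin{enumerate}
\item[(i)] There is a selector with $\PP(\widehat S=S)\to1$ whenever $\min_{l\in S}|\beta_l|\ge n^\eta\mathcal B_n$.
\item[(ii)] There is an estimator with $\PP(\|\widehat\beta-\beta\|\le n^\eta\mathcal E_n)\to1$ for every $q$-sparse $\beta$.
\end{enumerate}
Under (C3), the middle terms of \eqref{eq:B} and \eqref{eq:E} may be deleted.
\end{thm}

\begin{proof}
Take $a\le\eta/13$, and also $a\le c_1/6$ under (C3). All conditions below are semialgebraic in $y$ and the candidates, so the choices can be made measurably. If no vector qualifies, output zero.

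(ii) Let $\widehat b$ be an admissible vector that beats every admissible $u$ with $\|Z(u-\widehat b)\|\ge N^{12}G(2q)$. On the event of Theorem \ref{thm:key} the vector $b$ qualifies, because $G$ is increasing. As $b$ and $\widehat b$ cannot beat each other,
\[
\|Z(\widehat b-b)\|<N^{12}G(2q)\le CN^{12}\sqrt n\,\mathcal E_n .
\]
Now use (C1) and put $\widehat\beta=\widehat b/\sqrt n$.

(i) Put $B=n^{\eta+1/2}\mathcal B_n$. First let $q\le k$, which includes the case (C3). Consider only admissible vectors whose nonzero entries have modulus at least $B$. Two of them whose supports differ in $s\ge1$ places have fits at distance at least $\sqrt s\,B/K\ge N^{12}G(s)$. Output the support of one that beats all those with a different support. On the event of Theorem \ref{thm:key}, the output is $S$.

Now let $q>k$. Output the support of a minimizer of $\|y-Zu\|^2+n^{-\eta}B^2\|u\|_0$ over $q$-sparse $u$. Let $Z_S$ consist of the columns in $S$, let $b^o$ be the least squares estimate supported on $S$, and let $r^o=\Pi_S^\perp\e$ be its residual.

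Take $M=\ell n^{1/\nu}$. With probability tending to one $\e=\psi_M(\e)$, and moreover $\|\E\psi_M(\e)\|\le\sqrt nM^{1-\nu}\le1$. Lemma \ref{lem:max} below applies to both $\Pi_S^\perp Z$ and $Z_S(Z_S'Z_S)^{-1}$. Hence, with probability tending to one,
\[
\max\{\|Z'r^o\|_\infty,\ \|b^o-b\|_\infty\}\le\Lambda:=\ell^4n^{-\eta}B .
\]
Let $u=b^o+d$ be $q$-sparse with support $\tilde S\ne S$. Its residual sum of squares exceeds that of $b^o$ by at least $K^{-2}\|d\|^2-2\Lambda\|d_{S^c}\|_1$. Its criterion therefore exceeds that of $b^o$ by at least
\[
|S\setminus\tilde S|\Big(\frac{B^2}{4K^2}-n^{-\eta}B^2\Big)+|\tilde S\setminus S|\big(n^{-\eta}B^2-K^2\Lambda^2\big)>0.\qedhere
\]
\end{proof}

None of the exponents can be improved, even if the law of the noise is known and does not vary with $n$.

\begin{thm}\label{thm:lower}
For each $\nu\ge2$ there is a symmetric law $\mu$, with a smooth density and $\nu$-th absolute moment at most one, with the following property. Let $\e_i\sim\mu$, $\delta\in(0,1)$, $K\ge2/\sqrt{1-\delta}$ and $\eta>0$.
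\begin{enumerate}
\item[(i)] There are designs satisfying (C1) and (C2) on which every selector has $\inf_\beta\PP(\widehat S=S)\to0$. The infimum is over $q$-sparse $\beta$ with $\min_{l\in S}|\beta_l|\ge n^{-\eta}\mathcal B_n$.
\item[(ii)] There are designs satisfying (C1) and (C2) on which every estimator has
\[
\inf_{\|\beta\|_0\le q}\PP(\|\widehat\beta-\beta\|\le n^{-\eta}\mathcal E_n)\to0 .
\]
\end{enumerate}
\end{thm}

The proof is in Section 4.2. The two theorems determine the exponents, but not the factors $n^{o(1)}$. The procedures use $q$, $\nu$ and $\delta$ and search over all supports; we do not claim that they are computationally efficient.

\subsection{Ultra-high dimensional setting with fixed $q$}

In this part $q$ is fixed, $\log p\asymp n^{c_2}$ with $0<c_2<1$, and $K\ge2/\sqrt{1-\delta}$. We take $0<c_1<c_2/4$ in (C3).

\begin{coro}\label{cor}
Consider the designs satisfying (C1)--(C3) and the signals with $\min_{l\in S}|\beta_l|\ge n^{(c_3-1)/2}$. Uniformly consistent model selection is possible if
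\[
c_3>c_2+\frac{2\delta}{\nu}(1-c_2),
\]
and impossible if the reverse strict inequality holds.
\end{coro}

\begin{proof}
The inequality says that $n^{(c_3-1)/2}$ exceeds $R^{1/2-\delta/\nu}$ by a power of $n$. Apply Theorem \ref{thm:upper} for the first claim. The second follows from Example 1 below, whose design satisfies (C3).
\end{proof}

The lasso does not reach this boundary, and the usual robust losses do not help. Let $\mathcal L$ be an even convex function, differentiable away from zero, with derivative $\varphi$. Assume that on $(0,\infty)$ the function $\varphi$ is positive and $\varphi(x)/x$ is nonincreasing. The loss may depend on $n$. This covers the squared loss, the absolute loss, and Huber's loss with any sequence of thresholds.

\begin{thm}\label{thm:lasso}
Let $\e_i\sim\mu$ and $\delta\in(0,1)$. There are designs satisfying (C1)--(C3), with each of the first $q$ columns orthogonal to all other columns, for which the following holds. If $S=\{1,\dots,q\}$ and $\min_{l\in S}|\beta_l|\le R^{1/2-1/\nu}/\log^4n$, then with probability tending to one there is no $\lambda\ge0$ for which
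\[
\sum_i\mathcal L\big(y_i-(Zu)_i\big)+\lambda\|u\|_1
\]
has a minimizer $u$ with support $S$.
\end{thm}

The proof is in Section 4.3. These designs satisfy the irrepresentable condition with the largest possible margin. They also satisfy the design conditions of \cite{YY}, so the Bernstein condition there cannot be replaced by finite variance. For $\nu=2$, all these penalized estimators miss coefficients of size $\log^{-4}n$, whereas coefficients of size $n^\eta R^{(1-\delta)/2}$ can be selected.

\section{Examples}

\subsection{The noise and the codes}

Let $\mu$ be the law of
\[
c_\nu\Big(\xi+\sum_{m\ge1}2^m(Y_m-\tilde Y_m)\Big).
\]
Here all variables are independent, $\xi$ is standard normal, and $Y_m,\tilde Y_m$ are Poisson with mean $\pi_m=(2^mm^2)^{-\nu}$. Since $\E Y_m^\nu\le C\pi_m$, the series converges in $L^\nu$. We choose $c_\nu>0$ so that the $\nu$-th absolute moment is at most one.

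Take $t$ disjoint groups of $D$ indices. A \emph{word} is a set containing one index from each group. For fixed $\gamma\in(0,1)$, let $\mathcal C=\mathcal C(t,D,\gamma)$ be a maximal family of words with pairwise intersections of size at most $\gamma t$. By maximality, every word shares more than $\gamma t$ indices with some member of $\mathcal C$. Each member accounts for at most $2^tD^{(1-\gamma)t}$ words, so
\begin{equation}\label{eq:GV}
|\mathcal C|\ge(D^\gamma/2)^t .
\end{equation}
Suppose that hypotheses indexed by $W\in\mathcal C$ have likelihood ratios $L_W$ with respect to a law $\PP_0$. The average probability that a rule identifies $W$ is at most
\begin{equation}\label{eq:chi}
|\mathcal C|^{-1}\E_0\max_WL_W\le\big(\max_W\E_0L_W^2/|\mathcal C|\big)^{1/2}.
\end{equation}

\begin{lem}\label{lem:pulse}
Let the groups consist of rows, with $D\ge n^{c_0}$. There is $h\ge D^{\gamma/\nu}/\ell^3$ such that every rule identifies $W\in\mathcal C$ from $h\one_W+\e$ with average probability $o(1)$.
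\end{lem}

\begin{proof}
Take the largest $m$ with $\pi_m\ge\ell D^{-\gamma}$, and put $h=c_\nu2^m$. As $m=O(\ell)$, this $h$ has the stated size. Reveal all components of the noise except $Y_m$, which can only help. We then observe $\one_W$ plus independent Poisson variables of mean $\pi_m$. Relative to pure noise, each shifted coordinate has likelihood ratio $x/\pi_m$ at the value $x$. Thus $\E_0L_W^2=(1+1/\pi_m)^t\le(2D^\gamma/\ell)^t$, and \eqref{eq:chi} is at most $(4/\ell)^{t/2}$.
\end{proof}

\begin{lem}\label{lem:gram}
Suppose that $\|Zu\|^2=\|u\|^2+u'\Omega u+o(\|u\|^2)$ uniformly over $2q$-sparse $u$. Let $\Omega$ be symmetric with entries in $[0,\gamma/q]$, where $\gamma<\delta$ is fixed. Then (C2) holds, and (C1) holds for $K\ge2/\sqrt{1-\delta}$.
\end{lem}

\begin{proof}
Let $u_+$ and $u_-$ be the $\ell_1$ norms of the positive and negative parts of $u$. Then $-2\gamma u_+u_-/q\le u'\Omega u\le\gamma\|u\|_1^2/q$. For $2q$-sparse $u$ this gives $-\gamma\|u\|^2\le u'\Omega u\le2\gamma\|u\|^2$, and (C1) follows. For $q$-sparse $u,v$,
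\[
\|u\|^2+u'\Omega u\ge\frac{(u_++u_-)^2-2u_+u_-}{q}=\frac{u_+^2+u_-^2}{q},\qquad
|u'\Omega v|\le\frac\gamma q\sqrt{u_+^2+u_-^2}\sqrt{v_+^2+v_-^2}.
\]
Polarization now gives (C2) with the constant $\gamma+o(1)$.
\end{proof}

We also use a standard fact \cite[Lemma 5.1 and a union bound]{BDDW}. Fix at most $p^{2q}$ subspaces of dimension at most $2q$. Since $q\log p=o(n)$, for any $n/5\le n_1\le n$ there is a matrix $\Phi$ with $n_1$ rows and entries $\pm n_1^{-1/2}$ that preserves norms on all these subspaces up to a factor $1+o(1)$.

\subsection{Designs on which every method fails}

To prove Theorem \ref{thm:lower}, it suffices to obtain each term of \eqref{eq:B} and \eqref{eq:E} separately, up to an arbitrarily small power of $n$. For each $n$ we then use the design belonging to the largest term.

\medskip\noindent\textbf{Example 1} (the third terms).
We may assume $k\ge2\ell$, since otherwise the third terms are at most $\sqrt{2\ell}$ times the second. Let
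\begin{equation}\label{eq:tD}
t=\lfloor k/(2\ell)\rfloor,\qquad D=\lfloor n/(2t)\rfloor\ge n/k ,
\end{equation}
and place $\mathcal C(t,D,\gamma)$, with $\gamma<\delta$, on the first $\lceil n/2\rceil$ rows. As $q|\mathcal C|\le n^{t+1}\le p$, we can assign disjoint blocks $S_W$ of $q$ columns to the words $W\in\mathcal C$. Let $u^\circ$ be obtained from $u$ by subtracting, on each block, the mean over that block. Define
\[
Zu=\begin{pmatrix}(qt)^{-1/2}\sum_{W\in\mathcal C}\langle u,\one_{S_W}\rangle\one_W\\ \Phi u^\circ\end{pmatrix},
\]
where $\Phi$ has $\lfloor n/2\rfloor$ rows and nearly preserves $\|u^\circ\|$ for all $2q$-sparse $u$.

Lemma \ref{lem:gram} applies, with $\Omega$ equal to $|W\cap\tilde W|/(qt)$ between distinct blocks $S_W,S_{\tilde W}$ and zero elsewhere. The entries of $Z$ are $O(t^{-1/2})$, so (C3) holds in the setting of Section 3.2.

Take $h$ from Lemma \ref{lem:pulse} and let $b^W=h\sqrt{t/q}\,\one_{S_W}$. Then $Zb^W=h\one_W$, so $W$ cannot be identified. The vectors $\beta^W=b^W/\sqrt n$ have disjoint supports of size $q$, and their nonzero entries are at least
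\[
q^{-1/2}R^{1/2-\gamma/\nu}/\ell^4 .
\]
A correct selection would identify $W$. So would an estimate with error below half the distance between these vectors. Taking $\gamma$ close to $\delta$ gives both third terms.

\medskip\noindent\textbf{Example 2} (the known terms).
Let $Z$ be block diagonal, with blocks $I_{\lceil n/2\rceil}$ and a sign matrix $\Phi$ that nearly preserves the norms of $2q$-sparse vectors. Use $t=1$ for selection and $t=q$ for estimation.

For the second terms, place $\mathcal C(t,\lfloor n/(2t)\rfloor,\gamma)$ on the identity block, and take $b^W=h\one_W$ with $h$ from Lemma \ref{lem:pulse}. These vectors are $h\sqrt{2(1-\gamma)t}$-separated. Take $\gamma$ close to one.

For the first terms, place $\mathcal C(t,\lfloor p/t\rfloor,1/2)$ on the columns, take $b^W=c\sqrt k\,\one_W$, and reveal all Poisson components of the noise. Then $\log\E_0L_W^2=\|Zb^W\|^2/c_\nu^2\le2c^2kt/c_\nu^2$, while $\log|\mathcal C|\ge c_0kt/3$ by \eqref{eq:GV}. For small $c$, the bound \eqref{eq:chi} tends to zero. The vectors are $c\sqrt{kt}$-separated, which completes the proof of Theorem \ref{thm:lower}. \qed

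\begin{rmk}
The loss in the exponent is not peculiar to $\mu$. If $f$ is Student's density with $\nu_0>2$ degrees of freedom, then $\int f(x-h)^2/f(x)\,dx\le Ch^{\nu_0+1}$ for $h\ge1$. For fixed $q$ and $\log p\asymp n^{c_2}$, Example 1 and \eqref{eq:chi} then give the lower bound $n^{-\eta}R^{1/2-\delta/(\nu_0+1)}$.
\end{rmk}

\subsection{A design on which the lasso fails}

\noindent\textbf{Example 3} (proof of Theorem \ref{thm:lasso}).
Take $t,D$ from \eqref{eq:tD}, and put $\gamma=\delta/(2q)$ and $t_0=\lceil\sqrt t\rceil$. The columns of $Z$ are of three kinds, supported on three disjoint sets of rows. The first $q$ are normalized indicators of disjoint sets of $t_0$ rows. Next come the vectors $\one_W/\sqrt t$ for $W\in\mathcal C(t,D,\gamma)$. The others form a sign matrix as in Example 2, with $\lfloor n/4\rfloor$ rows. Lemma \ref{lem:gram} gives (C1) and (C2). The entries are $O(t^{-1/4})$, which gives (C3).

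By symmetry, $\PP(\e_1\ge c_\nu2^m)\ge\frac12\PP(Y_m=1,\tilde Y_m=0)\ge\pi_m/20$. So there is $h\ge D^{1/\nu}/\ell^3$ with $\PP(\e_1\ge h)\ge2\ell/D$. With probability tending to one, the largest error in every group is at least $h$.

Condition on the positions and values of these maxima. Choose $W\in\mathcal C$ containing more than $\gamma t$ of the positions. The other errors on $W$ are independent, each with law $\mu$ conditioned to lie below a level of at least $h$. The function $\varphi$ is odd and satisfies $|\varphi(x)|\le\varphi(h)\max\{1,|x|/h\}$. Hence each of the corresponding variables $\varphi(\e_i)/\varphi(h)$ has mean $O(h^{-2})$ and bounded variance. By Chebyshev's inequality, with probability tending to one,
\[
t^{-1/2}\sum_{i\in W}\varphi(\e_i)\ge\gamma\sqrt t\,\varphi(h)/2 .
\]
If a minimizer has support $S$, its residuals on $W$ are the errors. The optimality condition for the column $\one_W/\sqrt t$ then forces $\lambda\ge\gamma\sqrt t\,\varphi(h)/2$.

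Let $l\in S$ have the smallest $|\beta_l|$, so that $|b_l|/h\le\sqrt k/\ell=o(\sqrt t)$. With probability tending to one,
\[
\Big|\sum_iZ_{il}\varphi(y_i)\Big|\le\varphi(h)\big(2\sqrt{t_0}+|b_l|/h\big)=o\big(\sqrt t\,\varphi(h)\big).
\]
This is less than $\lambda$. No other column meets the rows of column $l$, so every minimizer has $u_l=0$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:key}}

\subsection{The vote and the admissibility of the true vector}

\begin{lem}\label{lem:vote}
For every nonzero $2q$-sparse $d$ there are $m$ and $\tau\in[\|\Delta\|/N,\|\Delta\|]$ satisfying (V1) and (V2).
\end{lem}

\begin{proof}
Measure sets of scales by $d\tau/\tau$, so that the allowed interval has measure $a\ell$. Put $t_m=\|\Delta_{V_m^c}\|$, with $t_0=\|\Delta\|$. Each $\tau$ lies in one interval $(t_m,t_{m-1}]$. If $t_{m-1}^2-t_m^2\ge at_{m-1}^2/(4m)$, then (V1) holds throughout that interval. Otherwise the interval has measure at most $a/(4m)$. Thus (V1) excludes a set of measure at most $a(1+\ell)/4$.

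Each nonzero $d_l$ is counted in (V2) on a set of measure $2\log\ell$. By Markov's inequality, (V2) excludes a set of measure at most $4\sqrt\ell\log\ell$. The two bounds add up to less than $a\ell$.
\end{proof}

The upper bound in (C1) has a consequence that we use twice:
\begin{equation}\label{eq:few}
\text{for any vector $g$, fewer than $q$ columns satisfy } |\langle Z_l,g\rangle|>K\|g\|/\sqrt q .
\end{equation}

\begin{lem}\label{lem:max}
Let $Z$ be any matrix with $n$ rows and at most $p$ columns such that $\|Zu\|\le K\|u\|$ for all $q$-sparse $u$. Let the $\zeta_i$ be independent and centered, with variance at most one and $|\zeta_i|\le2M$. With probability at least $1-1/n$,
\[
\|Z'\zeta\|_\infty\le C\ell^2\big(\sqrt k+M+M\sqrt{k/q}\big).
\]
\end{lem}

\begin{proof}
Entries with $|Z_{il}|<1/n$ contribute at most $2M$. Split the others into $O(\ell)$ levels $\theta\le|Z_{il}|<2\theta$, where $\theta\le K$. Fix a level and put $t=\lfloor K^2/(q\theta^2)\rfloor+1$.

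A column with at least $t$ entries at this level has inner product at least $\theta\sqrt t>K/\sqrt q$ with some vector having $t$ entries $\pm t^{-1/2}$ and zeros elsewhere. By \eqref{eq:few}, there are at most $\min\{p,q(2n)^t\}$ such columns. Apply Bernstein's inequality and a union bound to them. With probability at least $1-n^{-2}$, the level contributes at most
\[
C\big(\sqrt k+M\theta\min\{k,t\ell\}\big)
\]
to each of their inner products with $\zeta$.

The same bound holds for the other columns. Indeed, their contribution is always at most $4M\theta t$, and it is at most $C(\sqrt k+M\theta k)$ with probability at least $1-n^{-2}$. Finally,
\[
\theta\min\{k,t\ell\}\le K\ell+\min\{\theta k,K^2\ell/(q\theta)\}\le K\ell+K\sqrt{k\ell/q}.
\]
Summing over the levels proves the lemma.
\end{proof}

We need the following case of the matrix Bernstein inequality \cite[Theorem 1.4]{Tro}. Let $|A|\le q$, let $H$ be a fixed set of rows disjoint from $F_A$, and let the $\chi_i$ be independent Bernoulli variables of mean $\rho$. With probability at least $1-1/n$,
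\begin{equation}\label{eq:MB}
\Big\|\sum_{i\in H}(\chi_i-\rho)Z_{iA}'Z_{iA}\Big\|\le C\big(N^{-3}\sqrt{\rho\ell}+N^{-6}\ell\big).
\end{equation}
Here the summands have norm at most $N^{-6}$, and the matrix variance is at most $\rho K^2N^{-6}$.

\begin{lem}\label{lem:adm}
The true vector $b$ is admissible with probability tending to one.
\end{lem}

\begin{proof}
With probability tending to one, $|\sum_i\e_i|\le\ell\sqrt n$ and $\sum_i|\e_i|^\nu\le\ell n$. H\"older's inequality then gives (A1).

For (A2), put $\zeta=\psi_M(\e)-\E\psi_M(\e)$. The errors are identically distributed, so $\Pi\psi_M(\e)=\Pi\zeta$. We have $\E\|(Z'\Pi\zeta)_S\|^2\le K^2q$ and $\E\|\zeta-\Pi\zeta\|^2\le1$. By Markov's inequality and Lemma \ref{lem:max}, (A2) fails with probability $O(\ell^{-2})$ for each of the $O(\ell)$ values of $M$.

The first part of (A3) follows from Markov's inequality. The second follows from \eqref{eq:MB} with $\chi_i=1\{|\e_i|>N^3\}$, for which $\rho\le N^{-6}$.
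\end{proof}

\subsection{Counting the sets on which a competitor can win}

The next lemma is the only place where (C2) is used.

\begin{lem}\label{lem:hit}
To each $u\in\mathbb R^n$ one can assign a set $T(u)$ of at most $Cq$ columns with the following property. Let $Q$ be a set of at most $q$ columns disjoint from $T(u)$, and let $z=Zd_Q$ for some vector $d$. If $u$ is supported on $H$, then
\begin{equation}\label{eq:hit}
\|z_H\|\le2\|u-z_H\|+\min\big\{\sqrt{\delta+a}\,\|z\|,\ K\|d_Q\|_1/\sqrt q\big\}.
\end{equation}
\end{lem}

\begin{proof}
The case $u=0$ is trivial. Otherwise take a maximal family of disjoint sets of at most $q$ columns, the span of each containing a unit vector $z_i$ with $\langle z_i,u\rangle>\sqrt{\delta+a}\,\|u\|$. If there are $L\ge1$ sets, (C2) gives
\[
\delta+a<\Big\|\frac1L\sum_iz_i\Big\|^2\le\delta+\frac1L ,
\]
so $L<1/a$. Let $T(u)$ consist of these sets together with the columns in \eqref{eq:few} for $g=u$. Then $\langle z,u\rangle/\|u\|$ is at most the minimum in \eqref{eq:hit}. On the other hand,
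\[
\langle z,u\rangle/\|u\|\ge\|u\|-\|u-z_H\|\ge\|z_H\|-2\|u-z_H\|.\qedhere
\]
\end{proof}

For $N\le j\le n$ put $\kappa=a/(8\sqrt j)$. We define two deterministic families of sets $J$ of $j$ rows. In both, $J$ must have a \emph{witness} $d$ such that
\begin{equation}\label{eq:wit}
\|d\|\le KN,\qquad |(Zd)_i|\ge\kappa\quad\text{for all } i\in J .
\end{equation}
\begin{itemize}
\item The family $\mathcal J_j$ is defined for $j\ge qN$. Its witnesses satisfy (V2) with $\tau=1$ and are supported on $S\cup A$, where $A\cap S=\emptyset$ and $|A|\le\min\{q,3j/N^7\}$. In addition, there must be a set $J_1$ of at most $j$ rows such that
\begin{equation}\label{eq:comp}
|(Zd_S)_i|\ge\kappa\quad\text{for all } i\in J_1,\qquad\|(Zd)_{(J\cup J_1)^c}\|\le2 .
\end{equation}
\item The witnesses of the family $\mathcal J_j^0$ are supported on a set $A$ with $|A|\le\min\{q/N^3,3j/N^7\}$.
\end{itemize}

\begin{lem}\label{lem:count}
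We have $|\mathcal J_j|\le(n/j)^{\delta j}N^{10j}$ and $|\mathcal J_j^0|\le N^{10j}$.
\end{lem}

\begin{proof}
We first treat $\mathcal J_j$. Fix a witness for each $J$ and write $\Delta=Zd$. We show that at least half of the sets $J$ can be reconstructed from a short record.

\emph{Sampling the rows.} Let $I$ contain each row independently with probability $\rho=\delta+2a$, and put $I^+=I\cup F_A$. For a fixed $J$, with probability $1-o(1)$, we have $|J\cap I|\le(\rho+a)j$ and
\begin{equation}\label{eq:samp}
\|z_{H\cap I^+}\|^2\ge\rho\|z_H\|^2-1/\ell
\end{equation}
for all $z=Zd_Q$ with $Q\subseteq A$, and for both $H=J$ and $H=\{1,\dots,n\}$. The first claim follows from Chebyshev's inequality. The second follows from \eqref{eq:MB}, applied to $H\setminus F_A$, and from $\|d\|\le KN$. Fix one $I$ for which both claims hold for at least half of the sets $J$. We count only those sets.

\emph{The initial record.} Let $\bar d$ be $d$ rounded towards zero on the grid $n^{-2}\mathbb Z$. Each coordinate has $n^{O(1)}$ possible values, and $\|Z(d-\bar d)_Q\|\le1/n$ for every $Q$. We record four items.
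\begin{enumerate}
\item The vector $\bar d_S$ and the sets $F_A$ and $J\cap F_A$. Since $|S|+|F_A|=O(j/N)$, there are $n^{o(j)}$ choices.
\item The set $J\cap I$. It has at most $(\delta+3a)j$ elements, so there are at most $C^j(n/j)^{\delta j}N^{3j}$ choices.
\item The set $J_1$. It lies in the known set $\{i:|(Z\bar d_S)_i|\ge\kappa/2\}$, which has at most $CN^2j$ elements. There are at most $(CN^2)^j$ choices.
\item A vector $g$ supported on $J_2=(J\cap I^+)\cup J_1$ with $\|g-\Delta_{J_2}\|\le1/\ell$, taken from a fixed net of the ball of radius $K^2N$ in $\mathbb R^{J_2}$. There are at most $(CN\ell)^{2j}$ choices.
\end{enumerate}

\emph{Recovering columns.} We maintain the set $Q\subseteq A$ of columns not yet recorded, starting from $Q=A$. Put
\[
z=Zd_Q,\qquad f=Z\bar d_{(S\cup A)\setminus Q},\qquad u_1=(g-f)_{I^+},\qquad u_2=(g-f)_{J\cap I^+}.
\]
The record so far determines $f$, $u_1$ and $u_2$. Since $\|\Delta-f-z\|\le1/n$, condition \eqref{eq:comp} and the choice of $g$ give
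\begin{equation}\label{eq:close}
\|u_1-z_{I^+}\|\le3,\qquad\|u_2-z_{J\cap I^+}\|\le2/\ell .
\end{equation}
If $Q$ meets $T(u_1)\cup T(u_2)$, choose a column in the intersection. Record its position in $T(u_1)\cup T(u_2)$ and its rounded coefficient, delete it from $Q$, and repeat. Each step has $n^{O(1)}$ choices, however large $p$ is. There are at most $|A|$ steps, so this part of the record has $n^{o(j)}$ choices.

When the process stops, Lemma \ref{lem:hit} applies to both $u_1$ and $u_2$. For $u_1$, together with \eqref{eq:samp} and \eqref{eq:close}, it gives
\[
\sqrt{\delta+2a}\,\|z\|-1\le\|z_{I^+}\|\le6+\sqrt{\delta+a}\,\|z\| .
\]
Hence $\|z\|\le C$ and $\|d_Q\|\le C$. Split the entries of $d_Q$ into those below, inside and above the range in (V2). This yields
\begin{equation}\label{eq:l1}
\|d_Q\|_1\le\sqrt q\,\big(\ell^{-1}+\ell^{-1/4}\|d_Q\|+\ell^{-1}\|d_Q\|^2\big)=o(\sqrt q).
\end{equation}
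Lemma \ref{lem:hit} for $u_2$ now gives $\|z_{J\cap I^+}\|=o(1)$. By \eqref{eq:samp}, also $\|z_J\|=o(1)$.

\emph{Recovering $J$.} We have shown that $\|(\Delta-f)_J\|=o(1)$. By \eqref{eq:wit}, all but $o(j)$ rows of $J$ lie in the known set $\{i:|f_i|\ge\kappa/2\}$, which has at most $CN^2j$ elements. This leaves at most $(CN^2)^jn^{o(j)}$ choices for $J$. Multiplying the counts,
\[
|\mathcal J_j|\le2(n/j)^{\delta j}N^{9j}(C\ell^2)^jn^{o(j)}\le(n/j)^{\delta j}N^{10j}.
\]

For $\mathcal J_j^0$, use the same record with $S$ and $J_1$ replaced by the empty set, with $\rho=2a$, and without $u_1$. Item 2 now has at most $C^jN^{3j}$ choices. The vector $u_1$ and conditions (V2) and \eqref{eq:comp} were needed only to reach \eqref{eq:l1}. Here that conclusion holds directly, because $\|d_Q\|_1\le KN\sqrt{q/N^3}=o(\sqrt q)$.
\end{proof}

Since $\PP(|\e_i|\ge x)\le x^{-\nu}$ and $\nu\ge2$, a union bound shows that the following two statements hold with probability at least $1-2\sum_{j\ge1}N^{-2j}$.
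\begin{enumerate}
\item[(E1)] For every $j$, each $J\in\mathcal J_j$ contains a row with $|\e_i|<N^6(n/j)^{\delta/\nu}$.
\item[(E2)] For every $j$, each $J\in\mathcal J_j^0$ contains a row with $|\e_i|<N^6$.
\end{enumerate}

\subsection{Completion of the proof}

Assume that $b$ is admissible and that (E1) and (E2) hold. The rest of the argument is deterministic. Let $\tilde b$ be a competitor as in the theorem, and put
\[
d=\tilde b-b,\qquad A=\tilde S\setminus S,\qquad w=Zd_S,\qquad v=Zd_A,\qquad\Delta=w+v .
\]
The two residuals are $r=\e$ and $\tilde r=\e-\Delta$. Let $V=V_m$ and $\tau$ be as in the vote, and put $h=\sqrt a\,\tau/(2\sqrt m)$. Thus $|\Delta_i|\ge h$ on $V$. Note that a vector of norm $O(\tau/N)$ has only $o(m)$ entries of modulus at least $h/2$.

\medskip\noindent\emph{Step 1: negligible rows.} We claim that
\begin{equation}\label{eq:small}
|H|\le sN^7\quad\Longrightarrow\quad\|\Delta_H\|\le N^{-2}\|\Delta\|\le\tau/N .
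\end{equation}
Indeed, (A1) for the two residuals gives $\|\Delta_H\|\le N^4\sqrt s(n/s)^{1/\nu}$, which suffices. This is the only use of that term of $G$. Under (C3) we can instead use $|\Delta_i|\le n^{-c_1}\|d\|_1\le CN^{-6}\|\Delta\|$. Since $\|\Delta_V\|\ge\sqrt a\,\tau/2$, it follows from \eqref{eq:small} that
\begin{equation}\label{eq:mlow}
m>sN^7 .
\end{equation}

Let $F=F_S\cup F_{\tilde S}$. A row of $F$ satisfies $\|Z_{i,S\cap\tilde S}\|>N^{-3}/2$ or $\|Z_{i,S\triangle\tilde S}\|>N^{-3}/2$. On the rows of the first kind, both residuals have norm at most $2N^3\sqrt{\ell q}$ by (A3). There are at most $sN^7$ rows of the second kind, so \eqref{eq:small} applies to them. Put
\[
U=\{i\notin F:|r_i|>N^3\},\qquad\tilde U=\{i\notin F:|\tilde r_i|>N^3\}.
\]
By (A3), both $\|w_U\|$ and $\|v_{\tilde U}\|$ are at most $\ell N^{-3}\|d\|$. Altogether,
\begin{equation}\label{eq:neg}
\|\Delta_F\|\le2\tau/N,\qquad\|w_U\|\le\tau/N,\qquad\|v_{\tilde U}\|\le\tau/N .
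\end{equation}

\medskip\noindent\emph{Step 2: the voting set is not too large.} Let $M$ be the least power of two with $M\ge2\max\{h,N^3\}$. By (A1), $h\le\|\Delta\|\le2\ell\sqrt n$, so $M\le n$. Put $x=\psi_M(r)-\psi_M(\tilde r)$. For every row, $\Delta_ix_i\ge0$ and $|x_i|\le|\Delta_i|$.

The rows on which both residuals exceed $N^3$ in modulus lie in $F\cup(U\cap\tilde U)$. By \eqref{eq:neg}, only $o(m)$ of them are in $V$. On every other row of $V$ we have $|x_i|\ge\min\{|\Delta_i|,M/2\}\ge h$. Hence
\[
\langle\Delta,x\rangle\ge mh^2/2\ge a\|\Delta\|^2/(8N^2).
\]

For an upper bound, (A1) gives $|\sum_i\Delta_i|\le2\ell\sqrt n$, so $|\langle\Delta,x-\Pi x\rangle|\le2\ell\|\Delta\|$. Next apply (A2) to each of the two residuals in $\langle Zd,\Pi x\rangle$. Use the Euclidean bound on the support of that candidate, and the maximum bound on the at most $s$ nonzero coordinates of $d$ outside it. Comparing with the lower bound, we obtain
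\[
\|\Delta\|\le C\ell^3N^2\Big(\sqrt q+\sqrt{sk}+(h+N^3)\sqrt{s+sk/q}\Big).
\]
The terms without $h$ total at most $C\ell^3N^5G(s)\le\|\Delta\|/2$. Since $h\le\|\Delta\|/\sqrt m$, we conclude that $m\le N^5(s+sk/q)$. Combining this with \eqref{eq:mlow},
\begin{equation}\label{eq:mup}
m\le2N^5sk/q\le4N^5k,\qquad
h\ge cN^{11}\sqrt{\frac{sk}{qm}}\Big(\frac nk\Big)^{\delta/\nu}\ge2N^8 .
\end{equation}

\medskip\noindent\emph{Step 3: the true vector wins.} Suppose that $b$ does not beat $\tilde b$. Then $J=\{i\in V:|\tilde r_i|\le|r_i|\}$ has at least $m/2$ elements. On $J$ we have $|\e_i|\ge h/2$, and on $V\setminus J$ we have $|\tilde r_i|\ge h/2$. In particular,
\[
J\subseteq F\cup U,\qquad V\setminus J\subseteq F\cup\tilde U .
\]

First let $s<q/N^3$. Put $J^0=\{i\in J:|v_i|\ge h/2\}$. A row of $J\setminus J^0$ either lies in $F$, or lies in $U$ and has $|w_i|\ge h/2$. By \eqref{eq:neg} there are $o(m)$ such rows, so $j=|J^0|\ge m/3$. Then $h/2\ge\kappa\tau$, and $|A|\le s\le3j/N^7$ by \eqref{eq:mlow}. Thus $d_A/\tau$ is a witness for $J^0\in\mathcal J_j^0$. But $|\e_i|\ge N^8$ throughout $J^0$, contrary to (E2).

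Now let $s\ge q/N^3$, and put $j=|J|$. By \eqref{eq:mlow}, $j\ge qN$ and $|A|\le3j/N^7$. Let $J_1=\{i\in V\setminus J:|w_i|\ge h/2\}$, so that $|J_1|\le j$. On $V\setminus(J\cup J_1)$ we have $|\Delta_i|\le2|v_i|$. By \eqref{eq:neg}, the norm of $\Delta$ on this set is at most $4\tau/N$. Together with (V1), this gives $\|\Delta_{(J\cup J_1)^c}\|\le2\tau$. Thus $d/\tau$ is a witness for $J\in\mathcal J_j$. On the other hand, \eqref{eq:mup} and $m/2\le j\le4N^5k$ give, for every $i\in J$,
\[
|\e_i|\ge\frac h2\ge cN^{19/2}\Big(\frac kj\Big)^{1/2-\delta/\nu}\Big(\frac nj\Big)^{\delta/\nu}\ge cN^7\Big(\frac nj\Big)^{\delta/\nu}.
\]
This contradicts (E1). Hence $b$ beats $\tilde b$, and Theorem \ref{thm:key} is proved. \qed

\end{document}
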